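# On the long-only Davis–Norman problem for general price processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Optimal consumption under proportional transaction costs has been solved exactly in Markovian models, by way of free boundary problems. For general prices, duality theory shows when a shadow price exists, but does not determine it.

We determine it for one stock with arbitrary quasi-left-continuous bid and ask prices and a nonvanishing spread, when borrowing and short sales are excluded. For logarithmic utility, the shadow price at any position with positive cash and stock holdings is obtained from a monotone sequence of linear stopping games. For relative risk aversion $\gamma\ne1$, with an integrability condition if $\gamma<1$, a sequence of weighted logarithmic problems converges to the solution at a geometric rate depending only on $\gamma$. In all these cases, reflection between two adapted boundaries, which do not depend on the endowment, defines a unique policy, and this policy is optimal. For logarithmic utility, the constraints can be dropped if the bid price and its reciprocal are local submartingales.

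## 1. Introduction

How should an investor divide her wealth between a bank account, a stock and consumption? Merton [28] answered this question for a stock following geometric Brownian motion. Magill and Constantinides [27] added proportional transaction costs, and Davis and Norman [14] and Shreve and Soner [30] solved the resulting problem for power and logarithmic utility. The ratio of cash to stock is reflected at two boundaries, which are found from a free boundary problem.

Kallsen and Muhle-Karbe [21] solved the logarithmic case again by constructing a *shadow price*. This is a frictionless price within the spread that leads to the same optimal behaviour. Their aim was to show that martingale methods can produce solutions under transaction costs. Power utility, which they left open, was treated in [6, 18], and two stocks were recently treated in [20]. All these constructions rest on differential equations for the Black–Scholes model.

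Without frictions, a main attraction of martingale methods is that they need no Markov property. With transaction costs, the results at this level of generality are existence and duality theorems [2, 8, 10, 11, 17, 26], expansions for small costs [22], and backward recursions in discrete time [29]. In the fractional Black–Scholes model, for example, a shadow price for terminal wealth is shown to exist in [9], where a more explicit description of optimal trading is left for future research.

In the present study, we solve the consumption problem for one stock with general quasi-left-continuous bid and ask prices and a nonvanishing spread, under the constraint that both holdings are nonnegative. The prices need not be Markov processes or semimartingales. We assume neither absence of arbitrage nor, for $\gamma\ge1$, any integrability. There are three main results.

1. For logarithmic utility, the shadow price is determined by an investor who consumes but *never trades*. Her discounted fraction of wealth in stock is the value of a stopping game, and is computed by a monotone iteration (Theorem 4.7).
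2. For $\gamma\neq1$, subject to the standing assumption of Section 2 if $\gamma<1$, the solution is the limit of logarithmic solutions with explicitly updated weights. Each update shrinks a relative entropy error by the factor $1-\min\{\gamma,1/\gamma\}$, in every model (Theorem 5.2).
3. The policy of Davis and Norman persists. Reflection between two adapted boundaries, the same for all endowments, yields a unique policy, which is optimal (Theorem 6.2).

For logarithmic utility, we also obtain comparison results valid in every model (Corollary 6.3).

Some constraint is needed in this generality, because shadow prices may otherwise fail to exist [2, 11]. For logarithmic utility, however, our solution is optimal among all solvent strategies whenever the bid price and its reciprocal are local submartingales (Theorem 4.8). For an Itô process with drift rate $\mu_t$ and volatility $\sigma_t$, this means $0\le\mu_t\le\sigma_t^2$. The setting of [21] is the case of constants with $0<\mu<\sigma^2$.

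Several ingredients come from earlier work. Our existence proof adapts the construction of Loewenstein [26] and Benedetti et al. [2], combined with the numéraire-invariant formulation of Kardaras [24]. Links between singular control and stopping games are known for additive cost functionals [3, 23]. For the Black–Scholes model with transaction costs, double obstacle problems were derived in [12, 13]. The entropy argument in Section 5 is modelled on the analysis of multiplicative updates in [1, 5, 7]. To our knowledge, the forward–backward game for consumption and the resulting solution for general prices are new.

Section 2 contains the setup, and Section 3 motivates the solution. The shadow price is constructed in Section 4. Power utility is treated in Section 5, and the optimal policy in Section 6.

## 2. The Merton problem with general bid and ask prices

Fix a filtered probability space $(\Omega,\mathscr F,(\mathscr F_t)_{t\ge0},P)$ satisfying the usual conditions. The bank account has constant value $1$. The bid and ask prices $\underline S,\overline S$ are adapted, càdlàg and quasi-left-continuous, that is, they do not jump at predictable times. We suppose
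$$0<\underline S<\overline S,\qquad 0<\underline S_-<\overline S_-.$$
The endowment $\eta=(\eta^0,\eta^1)$ in cash and shares is $\mathscr F_0$-measurable with values in $\mathbb R_+^2\setminus\{0\}$. For processes, "a.e." refers to $dt\otimes P$.

**Definition 2.1.** A *portfolio/consumption pair* $(\varphi,c)$ consists of increasing, adapted, càdlàg processes $\varphi^\uparrow,\varphi^\downarrow$ vanishing at $0-$ and a progressive process $c\ge0$ with locally integrable paths. The holdings are
$$\varphi^1_t=\eta^1+\varphi_t^\uparrow-\varphi_t^\downarrow,\qquad \varphi^0_t=\eta^0+\int_{[0,t]}\underline S\,d\varphi^\downarrow-\int_{[0,t]}\overline S\,d\varphi^\uparrow-\int_0^tc_s\,ds.\tag{2.1}$$
The pair is *admissible* if $\varphi^0,\varphi^1\ge0$. In this case we say that $\eta$ *finances* $c$. The set of such $c$ is denoted by $\mathscr C$.

Fix $\delta,\gamma>0$. Let $U(x)=x^{1-\gamma}/(1-\gamma)$ for $\gamma\ne1$ and $U=\log$ for $\gamma=1$. We write
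$$\langle f\rangle:=E\Big(\int_0^\infty\delta e^{-\delta t}f_t\,dt\,\Big|\,\mathscr F_0\Big).$$

**Definition 2.2.** An admissible pair $(\varphi,c)$ with $c>0$ is *optimal* if $\langle(U(c')-U(c))^+\rangle<\infty$ and $\langle U(c')-U(c)\rangle\le0$ for all $c'\in\mathscr C$.

This is the usual notion when the maximal expected utility is finite. By strict concavity, there is at most one optimal consumption rate.

**Standing assumption.** If $\gamma<1$, then $\operatorname{ess\,sup}_{c\in\mathscr C}\langle c^\alpha\rangle<\infty$ for some $\alpha\in(1-\gamma,1)$.

**Definition 2.3.** A semimartingale $\tilde S$ with $\underline S\le\tilde S\le\overline S$ is a *shadow price process* if the optimal consumption rate is also optimal in the frictionless long-only market with price $\tilde S$. The rates $c'$ available there are those for which
$$dV=V_-\,p\,\frac{d\tilde S}{\tilde S_-}-c'\,dt,\qquad V_0=\eta^0+\eta^1\tilde S_0,\tag{2.2}$$
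has a nonnegative solution for some predictable $[0,1]$-valued $p$.

We allow $\mathscr F_0$ to be nontrivial so that all results apply to the market started at a finite stopping time $\nu$, with an $\mathscr F_\nu$-measurable endowment. The standing assumption carries over, because cash can be held until $\nu$ and strategies can be rescaled.

Strategies can also be pasted along sets in $\mathscr F_0$. Moreover, an equivalent change of measure with $\mathscr F_0$-measurable density affects none of our conditional expectations. We therefore treat any given finite $\mathscr F_0$-measurable random variable as integrable.

The following compactness result is of a familiar type (cf. [4, 17]).

**Lemma 2.4.**

(i) *There are finite random variables $B_N$ with $\varphi^\uparrow_N+\varphi^\downarrow_N+\int_0^Nc\,dt\le B_N$ for all admissible pairs and all $N\in\mathbb N$.*

(ii) *Let $(\varphi_n,c_n)$ be admissible with $c_n\to c$ a.e. Then there is an admissible pair $(\varphi,c)$ such that suitable forward convex combinations of $(\varphi_n^\uparrow,\varphi_n^\downarrow)$ converge a.s. to $(\varphi^\uparrow,\varphi^\downarrow)$ at all but countably many times.*

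*In particular, the convex set $\mathscr C$ is closed and bounded in measure.*

*Proof.* (i) Fix $\omega$. On $[0,N]$ there are $\varepsilon>0$ and a right-continuous step function $s$ with $\underline S+\varepsilon\le s\le\overline S-\varepsilon$. By (2.1), the quantity
$$\varphi^0+\varphi^1s+\int_0^\cdot c\,dt+\varepsilon(\varphi^\uparrow+\varphi^\downarrow)$$
decreases between the jumps of $s$. At each jump it grows at most by the factor $\max\{1,s/s_-\}$. This gives a bound independent of the pair, so we may take $B_N$ to be the essential supremum.

(ii) By (i), [15, Lemma A1.1] and diagonalization, there are forward convex combinations that converge a.s. at all rational times. Let $A^n$ be either of their two components, and let $A$ be the right-continuous regularization of its limit. For $t>0$,
$$A_{t-}\le\liminf_nA^n_{t-}\le\limsup_nA^n_t\le A_t.$$
The predictable set $\{\limsup_nA^n_->A_-\}$ is contained in $\{\Delta A>0\}$, so it is exhausted by predictable times [19, I.2.23]. Quasi-left-continuity therefore gives $A^n_{\zeta-}\to A_{\zeta-}$ at every jump time $\zeta$ of the prices.

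Hence $\int_{[0,t]}f\,dA^n\to\int_{[0,t]}f\,dA$ at continuity points $t$ of $A$, both for continuous $f$ and for $f=1_{[\zeta,\infty)}$. By uniform approximation, this extends to $f=\underline S,\overline S$. Fatou's lemma for the consumption term and right-continuity show that the limiting holdings (2.1) are nonnegative. $\square$

## 3. Heuristic derivation of the solution

Let $\gamma=1$ and suppose that $\tilde S$ is a shadow price. Consider a period without trades, during which the investor holds one share and $m_t$ units of cash. As in any frictionless market, she consumes at rate $c=\delta(m+\tilde S)$. Her marginal utility is proportional to $e^{-\delta t}/(m+\tilde S)$, and its product with $\tilde S$ should be a martingale. Thus
$$Y_t:=e^{-\delta t}\frac{\tilde S_t}{m_t+\tilde S_t}$$
is a martingale between trades. It satisfies
$$e^{-\delta t}\frac{\underline S_t}{m_t+\underline S_t}\le Y_t\le e^{-\delta t}\frac{\overline S_t}{m_t+\overline S_t},\tag{3.1}$$
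and the next trade occurs when one of the bounds is attained. This is how the value of a stopping game behaves. In terms of $Y$, the cash equation $dm=-c\,dt$ reads
$$m_t=m_0\exp\Big(-\int_0^t\frac{\delta}{1-e^{\delta s}Y_s}\,ds\Big).\tag{3.2}$$

Our ansatz is to continue (3.2) *as if no trade ever took place*, and to let $Y$ be the value of the game with barriers (3.1). The system then no longer refers to the unknown strategy. It is also monotone: a larger $Y$ gives a smaller $m$, hence higher barriers, hence a larger game value. This suggests iterating from $Y=0$. What requires proof is that ignoring all future trades does not change $Y_0$.

In the Black–Scholes model, the substitution $e^{\delta t}Y_t=u(x)$ with $x=\log(S_t/m_t)$ leads to
$$\frac{\sigma^2}2u''+\Big(\mu-\frac{\sigma^2}2+\frac\delta{1-u}\Big)u'=\delta u,$$
with smooth pasting to two logistic functions. In the variables $\beta=\log(u/(1-u))$ and $g=\beta-x$, this is the free boundary problem (3.15), (3.16) of [21].

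For $\gamma\ne1$, the first-order condition at $c$ is that of a logarithmic investor with the random time preference $e^{-\delta t}c_t^{1-\gamma}$. We therefore solve the logarithmic problem for arbitrary random weights.

## 4. Construction of the shadow price process

**Definition 4.1.** A *weight* is a progressive process $k>0$ with $E\int_0^\infty k\,dt<\infty$. Its potential is the càdlàg supermartingale $\Lambda_t:=E(\int_t^\infty k_s\,ds\,|\,\mathscr F_t)$. A strictly positive $c\in\mathscr C$ is *$k$-optimal* if
$$E\Big(\int_0^\infty k_t\frac{c'_t}{c_t}\,dt\,\Big|\,\mathscr F_0\Big)\le\Lambda_0\qquad\text{for all }c'\in\mathscr C.\tag{4.1}$$
A *deflator* is a pair $Z=(Z^0,Z^1)$ of strictly positive càdlàg supermartingales such that $\tilde S:=Z^1/Z^0$ lies in $[\underline S,\overline S]$. It *supports* $c\in\mathscr C$ if $Z^0c=k$ a.e. and $Z_0\cdot\eta\le\Lambda_0$.

The potential $\Lambda$ is of class (D), tends to zero, and is bounded away from zero on compact intervals. Since $U(c')-U(c)\le c^{1-\gamma}(c'/c-1)$, a rate $c$ is optimal if it is $k$-optimal for $k_t=\delta e^{-\delta t}c_t^{1-\gamma}$. For $\gamma=1$, this means $k_t=\delta e^{-\delta t}$ and $\Lambda_t=e^{-\delta t}$.

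For a deflator $Z$ and $j=0,1$, write $Z^j=M^j-A^j$ for the Doob–Meyer decomposition and $L^j:=\int dZ^j/Z^j_-$. For predictable $[0,1]$-valued $p$, the process
$$L^p:=\int(1-p)\,dL^0+\int p\,dL^1$$
is a local supermartingale.

**Lemma 4.2.** *Let $Z$ be a deflator. If an endowment $x$ finances $c'$, either under transaction costs or in the frictionless long-only market with price $\tilde S$, then*
$$E\Big(\int_0^\infty Z^0c'\,dt\,\Big|\,\mathscr F_0\Big)\le Z_0\cdot x.\tag{4.2}$$
*If $Z$ supports $c$, then $c$ is $k$-optimal in both markets, and every admissible pair $(\varphi,c)$ has the following properties.*

(i) *$d\varphi^\uparrow$ is carried by $\{\tilde S=\overline S\}$ and $d\varphi^\downarrow$ by $\{\tilde S=\underline S\}$.*

(ii) *$Z_t\cdot\varphi_t=Z_t\cdot\varphi_{t-}=\Lambda_t$ for all $t$, and $c=(k/\Lambda)(\varphi^0+\varphi^1\tilde S)$ a.e.*

(iii) *$dA^j$ is carried by $\{\varphi^j_-=0\}$.*

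(iv) *$\tilde S=\underline S$ on $\{\varphi^0=0\}$.*

*Proof.* For an admissible pair $(\psi,c')$ with endowment $x$, integration by parts gives
$$Z\cdot\psi+\int Z^0c'\,dt+K=Z_0\cdot x+\int\psi_-\cdot dM,\tag{4.3}$$
where
$$K:=\int\psi_-\cdot dA+\int Z^0(\overline S-\tilde S)\,d\psi^\uparrow+\int Z^0(\tilde S-\underline S)\,d\psi^\downarrow$$
is increasing. The right-hand side of (4.3) is a nonnegative local martingale, hence a supermartingale. This proves (4.2). For frictionless wealth as in (2.2), we use instead
$$d(Z^0V)+Z^0c'\,dt=Z^0_-V_-\,dL^p.\tag{4.4}$$

If $Z$ supports $c$, then (4.2) implies (4.1). Taking $(\psi,c')=(\varphi,c)$ in (4.3), we get $\Lambda_0+E(K_\infty|\mathscr F_0)\le Z_0\cdot\eta\le\Lambda_0$. Thus $K=0$, which gives (i) and (iii). By (i), $\varphi$ also finances $c$ in the frictionless market.

The supermartingale (4.3) dominates the martingale $\Lambda+\int k\,dt$ and has the same initial value, so the two coincide. Together with (i), this yields (ii). Finally, if $\varphi^0_t=0$, then $c>0$ forces sales in every interval $(t,t+h]$. Hence (iv) follows from (i) and right-continuity. $\square$

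**Proposition 4.3.** *For every weight $k$ there is a unique $k$-optimal rate $c$, and it is supported by a deflator.*

*Proof.* By [24, Theorem 1.1], a convex, closed, bounded subset of $L^0_+$ containing a strictly positive element has a unique strictly positive element $c$ such that $c'/c$ has expectation at most one for all $c'$ in the set. By Lemma 2.4, this applies to $\mathscr C$ under the probability proportional to $k\,dt\,dP$. Pasting along sets in $\mathscr F_0$ yields (4.1).

Let $e_0,e_1$ denote one unit of cash and one share. Define
$$\Pi^j_t:=\operatorname*{ess\,sup}_{c'}E\Big(\int_t^\infty\frac{k_s}{c_s}c'_s\,ds\,\Big|\,\mathscr F_t\Big),\tag{4.5}$$
where $c'$ ranges over the rates financed by $e_j$ from time $t$ on. Exchanging the assets at time $t$ shows $\underline S_t\Pi^0_t\le\Pi^1_t\le\overline S_t\Pi^0_t$. Adding strategies and using (4.1) gives $\Pi_0\cdot\eta\le\Lambda_0$, so $\Pi_0$ is finite.

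The family in (4.5) is directed upwards, and $e_j$ may be held until any later date. Hence $\Pi^j$ is a supermartingale. Its right limits along the rationals form a càdlàg supermartingale $Z^j$. We have $Z^j_t\le\Pi^j_t$ a.s., with equality for all but countably many $t$. In particular, $\underline SZ^0\le Z^1\le\overline SZ^0$ and $Z_0\cdot\eta\le\Lambda_0$.

Choosing $c'=n1_{[t,t+1/n]}$ in (4.5), Lebesgue's differentiation theorem and Fatou's lemma give $Z^0\ge k/c>0$ a.e. Thus $Z$ is a deflator. By (4.2), $E(\int Z^0c\,dt\,|\,\mathscr F_0)\le\Lambda_0$, which forces $Z^0c=k$ a.e. $\square$

We now turn to the games. Payoffs at time $\infty$ are zero.

**Lemma 4.4.** *Let $0\le G\le H\le\Lambda$ be adapted and càdlàg. There is a right-continuous adapted process $Y$ with $G\le Y\le H$ such that*
$$Y_\nu=\operatorname*{ess\,inf}_{\sigma\ge\nu}\operatorname*{ess\,sup}_{\tau\ge\nu}E\big(G_\tau1_{\{\tau\le\sigma\}}+H_\sigma1_{\{\sigma<\tau\}}\,\big|\,\mathscr F_\nu\big)\tag{4.6}$$
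*for all stopping times $\nu$. For $\varepsilon>0$, the process $Y$ stopped at $\inf\{t:Y_t\ge H_t-\varepsilon\}$ is a supermartingale.*

*Proof.* For bounded $G,H$, this is due to Lepeltier and Maingueneau [25]. In general, let $Y^N$ be the value for $G\wedge N,H\wedge N$. At time $\nu$, it falls short of the right-hand side of (4.6) by at most
$$E\Big(\Big(\int_0^\infty k\,dt-N\Big)^+\,\Big|\,\mathscr F_\nu\Big).$$
By Doob's inequality, these martingales decrease to zero uniformly in time, a.s. Hence $Y^N$ increases uniformly to a right-continuous solution $Y$ of (4.6). On each path, $H\wedge N=H$ for large $N$, and then the stopping time for $Y^N$ is no smaller than that for $Y$. The last claim follows from Fatou's lemma. $\square$

For continuous adapted $m\ge0$, let $\mathscr D(m)$ be the value (4.6) for the barriers
$$G=\Lambda\frac{\underline S}{m+\underline S},\qquad H=\Lambda\frac{\overline S}{m+\overline S}.$$
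Given an $\mathscr F_0$-measurable $z>0$, define $Y^{(0)}:=0$ and
$$m^{(n)}_t:=z\exp\Big(-\int_0^t\frac{k_s}{\Lambda_s-Y^{(n)}_s}\,ds\Big),\qquad Y^{(n+1)}:=\mathscr D(m^{(n)}).\tag{4.7}$$

**Lemma 4.5.** *The iteration (4.7) is well defined, and $Y^{(n)}\uparrow Y$, $m^{(n)}\downarrow m$. The limit $m$ is continuous, and*
$$Y=\mathscr D(m),\qquad m=z\exp\Big(-\int_0^\cdot\frac k{\Lambda-Y}\,dt\Big),\tag{4.8}$$
*where $k/0:=\infty$.*

*Proof.* If $m^{(n)}$ is continuous and positive, then so is $m^{(n+1)}$, because
$$\Lambda-Y^{(n+1)}\ge\Lambda\frac{m^{(n)}}{m^{(n)}+\overline S}.$$
Monotonicity follows by induction, since $\mathscr D$ reverses order. The same inequality then gives $|dm^{(n+1)}/dt|\le(k/\Lambda)(z+\overline S)$. Hence $m^{(n)}\to m$ locally uniformly.

Let $\Delta^n$ be the larger of the two differences between the barriers for $m$ and for $m^{(n)}$. Since $\Delta^n\le\Lambda$ and $\Lambda_t\to0$, we have $\sup_t\Delta^n_t\to0$ a.s. As $\Lambda$ is of class (D),
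$$0\le E\big(\mathscr D(m)_\nu-Y^{(n+1)}_\nu\big)\le\sup_\rho E(\Delta^n_\rho)\to0$$
for all $\nu$, where $\rho$ ranges over stopping times. This proves the first equation in (4.8). The second follows by monotone convergence. $\square$

The next lemma is the reason why future trades can be ignored. It compares the optimal investor with one who faces the same shadow price but keeps her single share.

**Lemma 4.6.** *Let $\eta=(z,1)$ with $z>0$, let $Z$ support $c$, and let $(\varphi,c)$ be admissible. Put*
$$\sigma^*:=\inf\{t:\varphi^\uparrow_t>0\},\qquad\tau^*:=\inf\{t:\varphi^\downarrow_t>0\}.$$
*Let $\hat m$ start at $z$, follow $d\hat m=-(k/\Lambda)(\hat m+\tilde S)\,dt$ until it reaches zero, and stay there afterwards. Set*
$$\hat Z:=\frac\Lambda{\hat m+\tilde S},\qquad\hat Y:=\hat Z\tilde S.$$
*Then $\hat m>0$ on $[0,\tau^*)$. Moreover, $\hat Y$ stopped at $\sigma^*$ and $\hat Z$ stopped at $\tau^*$ are supermartingales.*

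*Proof.* Let $\zeta$ be the time at which $\hat m$ reaches zero, and consider the fractions
$$\pi:=\frac{\varphi^1_-\tilde S_-}{\varphi^0_-+\varphi^1_-\tilde S_-},\qquad p:=\frac{\tilde S_-}{\hat m+\tilde S_-}.$$
By Lemma 4.2(ii), while $\varphi^1>0$ the ratio $\varphi^0/\varphi^1$ solves the same linear equation as $\hat m$, except that sales raise it and purchases lower it. Consequently, $\pi\le p$ on $(0,\sigma^*]$. Before $\tau^*$ we have $\varphi^0>0$, since $c>0$, and hence $\hat m\ge\varphi^0/\varphi^1>0$. Thus $\zeta\ge\tau^*$, and $p\le\pi$ on $(0,\tau^*]$.

Apply (4.4) to $V=\varphi^0+\varphi^1\tilde S$ and, up to $\zeta$, to $V=\hat m+\tilde S$. This gives
$$\Lambda=\Lambda_0e^{-\int(k/\Lambda)dt}\mathscr E(L^\pi),\qquad Z^0(\hat m+\tilde S)=\Lambda_0e^{-\int(k/\Lambda)dt}\mathscr E(L^p).$$
Up to $\zeta$, the processes $\hat Z$ and $\hat Y$ are therefore equal to
$$Z^j_0\,\frac{\mathscr E(L^j)\mathscr E(L^\pi)}{\mathscr E(L^p)}\tag{4.9}$$
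with $j=0$ and $j=1$, respectively.

On the stochastic intervals in question, $p$ lies between $j$ and $\pi$, so $j+\pi-p\in[0,1]$. By Itô's formula, the stochastic logarithm of (4.9) is
$$L^{j+\pi-p}+\int\frac{(j-p)(\pi-p)}{1+\Delta L^p}\,d[L^1-L^0].$$
For the jumps, this is the identity $ab/d=a+b-d+(a-d)(b-d)/d$. The first term is a local supermartingale and the second is decreasing. Hence the positive process (4.9) is a supermartingale there. After $\zeta$ we have $\hat Y=\Lambda$, which is a supermartingale as well. $\square$

**Theorem 4.7.** *Let $k$ be a weight and $\eta=(z,1)$ with $z>0$. For every deflator supporting the $k$-optimal rate,*
$$\tilde S_0=\lim_{n\to\infty}\frac{zY_0^{(n)}}{\Lambda_0-Y_0^{(n)}},\tag{4.10}$$
*where $Y^{(n)}$ is given by (4.7) and the limit is increasing.*

*More generally, let $\varphi$ finance the $k$-optimal rate for any endowment, and let $\nu$ be a finite stopping time. On $\{\varphi^0_\nu>0,\varphi^1_\nu>0\}$, the value $\tilde S_\nu$ is given by (4.10) for the market started at $\nu$ and $z=\varphi^0_\nu/\varphi^1_\nu$. For $k_t=\delta e^{-\delta t}$, the process $\tilde S$ is a shadow price for logarithmic utility.*

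*Proof.* We use the notation of Lemmas 4.5 and 4.6. Formula (4.10) is equivalent to $Y_0=\hat Y_0$. By Lemma 4.2(i) and right-continuity, $\tilde S_{\sigma^*}=\overline S_{\sigma^*}$ and $\tilde S_{\tau^*}=\underline S_{\tau^*}$ wherever these times are finite.

*Step 1.* We show by induction that $Y^{(n)}\le\hat Y$ on $[0,\sigma^*]$, which gives $Y_0\le\hat Y_0$. The case $n=0$ is clear.

As long as $\hat m$ is positive, it equals $z\exp(-\int k/(\Lambda-\hat Y)\,dt)$. The induction hypothesis thus implies $m^{(n)}\ge\hat m$ on $[0,\sigma^*]$. Start the game $\mathscr D(m^{(n)})$ at $\nu\le\sigma^*$, and let the minimizer choose $\sigma^*$. For every $\tau\ge\nu$, the payoff is at most $\hat Y_{\tau\wedge\sigma^*}$. Lemma 4.6 yields $Y^{(n+1)}_\nu\le\hat Y_\nu$.

*Step 2.* Suppose that $\{Y_0<\hat Y_0\}\in\mathscr F_0$ has positive probability, and restrict attention to this set. While $m>0$, put $\check Z:=(\Lambda-Y)/m$. Then (4.8) gives
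$$dm=-\frac k{\check Z}\,dt,\qquad\frac\Lambda{m+\overline S}\le\check Z\le\frac\Lambda{m+\underline S}.\tag{4.11}$$
Our supposition says that $\check Z_0>\hat Z_0$. In particular $\tilde S_0>\underline S_0$, so $\tau^*>0$. Therefore
$$\rho:=\tau^*\wedge\inf\{t:m_t=0\text{ or }\check Z_t\le\hat Z_t\}$$
is strictly positive. Up to $\rho$, the difference $D:=m-\hat m$ satisfies
$$D_0=0,\qquad dD=k\Big(\frac1{\hat Z}-\frac1{\check Z}\Big)dt,$$
so it is strictly increasing.

On $\{\rho<\infty\}$, it follows that $m_\rho\ge D_\rho>0$. We also have
$$\check Z_\rho\le\hat Z_\rho\quad\text{on }\{\rho<\infty\}.\tag{4.12}$$
If $\rho<\tau^*$, this holds by right-continuity. If $\rho=\tau^*$, it follows from (4.11), $m_\rho\ge\hat m_\rho$ and $\tilde S_\rho=\underline S_\rho$.

*Step 3.* Let $H$ be the upper barrier of $\mathscr D(m)$. On $[0,\rho)$, we have $\check Z>\hat Z\ge\Lambda/(\hat m+\overline S)$ and hence
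$$H-Y=m\Big(\check Z-\frac\Lambda{m+\overline S}\Big)>\frac{m\Lambda D}{(m+\overline S)(\hat m+\overline S)}.$$
Together with right-continuity at $0$, this shows that $H-Y$ is pathwise bounded away from zero on $[0,\rho\wedge N)$ for every $N$. Letting $\varepsilon\downarrow0$ in Lemma 4.4, we see that $Y$ stopped at $\rho$ is a supermartingale.

Now $\Lambda+\int k\,dt$ is a martingale, and
$$d\check Z=\frac1m\,(d\Lambda+k\,dt-dY).$$
Thus $\check Z$ stopped at $\rho$ is a local submartingale. By Lemma 4.6, the same holds for
$$\int D\,d(\check Z-\hat Z)=D(\check Z-\hat Z)-\int(\check Z-\hat Z)\,dD.$$
Choose a localizing sequence of bounded stopping times $T_n\uparrow\infty$. Using (4.12) and $D\check Z\le m\check Z\le\Lambda$, we obtain
$$E\int_0^{\rho\wedge T_n}(\check Z-\hat Z)\,dD\le E(\Lambda_{T_n})\to0.$$
This is impossible, because $\rho>0$, the integrand is positive on $[0,\rho)$, and $D$ is strictly increasing there. Hence $Y_0=\hat Y_0$.

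*Step 4.* By Lemma 4.2(ii), $Z$ supports the continuation of $c$ in the market started at $\nu$ with endowment $\varphi_\nu$. Rescaling by $\varphi^1_\nu$ gives the statement about $\tilde S_\nu$. The last claim follows from Lemma 4.2. $\square$

Together with Lemma 4.2(ii) and (iv), the theorem determines consumption at every position. On $\{\varphi^1=0\}$, the value of $\tilde S$ is not needed. We next give a condition under which the constraints are immaterial.

**Theorem 4.8.** *Let $\gamma=1$, and suppose that $\underline S$ and $1/\underline S$ are local submartingales. Then the optimal consumption rate is also optimal among all pairs (2.1) with nonnegative liquidation value $\varphi^0+(\varphi^1)^+\underline S-(\varphi^1)^-\overline S$.*

*Proof.* It suffices to find a supporting deflator with $A^0=A^1=0$. Indeed, $Z\cdot\psi\ge0$ for solvent $\psi$, so (4.3) then yields (4.2) for these strategies too.

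Start with any supporting deflator, and replace $Z^1$ by the Snell envelope of $\underline SZ^0$. The new pair still supports $c$. Moreover, $dA^1$ is now carried by $\{Z^1_-=\underline S_-Z^0_-\}$. This is the standard property of Snell envelopes [16], applied after stopping so that the envelope is of class (D). Since $\Lambda_t=e^{-\delta t}$, equation (4.4) shows $L^\pi=0$ for the optimal fraction $\pi$.

*Step 1.* Put $X:=Z^1-\underline SZ^0\ge0$ and $\Gamma:=\{\varphi^1_-=0,\,X_-=0\}$. By Lemma 4.2(iii), $\Gamma$ carries $dA^1$. On $\Gamma$ we have $\pi=0$, so $\int1_\Gamma\,dZ^0=0$. Hence
$$\int1_\Gamma\,dX=\int1_\Gamma\,dM^1-A^1-\int1_\Gamma Z^0_-\,d\underline S$$
is a local supermartingale. By the Meyer–Tanaka formula it is also increasing. It therefore vanishes, and so does $A^1$.

*Step 2.* Now put $X:=Z^1/\underline S-Z^0\ge0$ and $\Gamma:=\{\varphi^0_-=0\}$, which carries $dA^0$. On $\Gamma$ we have $\pi=1$, so $\int1_\Gamma\,dZ^1=0$. Hence
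$$\int1_\Gamma\,dX=\int1_\Gamma Z^1_-\,d(1/\underline S)-\int1_\Gamma\,dM^0+A^0$$
is a local submartingale.

The finite variation process $f:=(1-\varphi^0/\varepsilon)^+$ decreases only through sales, and these occur on $\{X=0\}$. Thus $X\,df\ge0$, and integration by parts gives $\int_0^tf_-\,dX\le f_tX_t$. Letting $\varepsilon\downarrow0$ and using Lemma 4.2(iv), we find $\int_0^t1_\Gamma\,dX\le0$. A nonpositive local submartingale starting at zero vanishes. Hence $A^0=0$. $\square$

## 5. Power utility

Throughout this section, $\gamma\ne1$ and
$$\theta:=1-\min\{\gamma,1/\gamma\}\in(0,1).$$
A progressive process $q>0$ with $\langle q\rangle=1$ defines the weight $\delta e^{-\delta t}q_t$. We denote the corresponding rate from Proposition 4.3 by $c(q)$. It is characterized by $\langle qc'/c(q)\rangle\le1$ for all $c'\in\mathscr C$.

**Lemma 5.1.** *An optimal rate $c^*$ and a shadow price process exist. With $q^*:=(c^*)^{1-\gamma}/\langle(c^*)^{1-\gamma}\rangle$, we have $c^*=c(q^*)$ and $\langle q^*\log q^*\rangle<\infty$.*

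*Proof.* Immediate liquidation finances $\bar c_t=(\eta^0+\eta^1\underline S_0)\varepsilon e^{-\varepsilon t}$, which has finite utility for small $\varepsilon>0$. By Lemma 2.4 and [15, Lemma A1.1], there is a maximizing sequence for $E\langle U(c)\rangle$ that converges a.e. to some $c^*\in\mathscr C$. The limit is a maximizer, by Fatou's lemma if $\gamma>1$ and by uniform integrability if $\gamma<1$.

For $c'\in\mathscr C$ and $h\in(0,\frac12]$, the quotient $(U(c^*+h(c'-c^*))-U(c^*))/h$ is bounded below by the integrable process $2(U(c^*/2)-U(c^*))$, and it increases as $h\downarrow0$. Monotone convergence and pasting give $c^*>0$ and $\langle q^*c'/c^*\rangle\le1$. Thus $c^*=c(q^*)$. Proposition 4.3 and Lemma 4.2 provide a shadow price.

For the entropy, it suffices that $\langle(q^*)^{r}\rangle<\infty$ for some $r>1$. If $\gamma<1$, this follows from the standing assumption. If $\gamma>1$, then $q^*$ is proportional to $(y^*)^\theta$, where $y^*:=q^*/c^*$. For $s\in(\theta,1)$ and small $\varepsilon$, Hölder's inequality gives
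$$\langle(y^*)^s\rangle\le\langle y^*\bar c\rangle^s\big\langle\bar c^{\,-s/(1-s)}\big\rangle^{1-s}<\infty.\qquad\square$$

The weight $q^*$ depends on the solution. We find it by iteration. Starting from $q_0:=1$, put
$$c_n:=c(q_n),\qquad y_n:=\frac{q_n}{c_n},\qquad q_{n+1}:=\begin{cases}c_n^\theta/\langle c_n^\theta\rangle,&\gamma<1,\\[2pt] y_n^\theta/\langle y_n^\theta\rangle,&\gamma>1.\end{cases}\tag{5.1}$$

**Theorem 5.2.** *The iteration (5.1) is well defined, and*
$$\Big\langle q^*\Big(\frac{c_n}{c^*}-1-\log\frac{c_n}{c^*}\Big)\Big\rangle\le\Big\langle q^*\log\frac{q^*}{q_n}\Big\rangle\le\theta^n\langle q^*\log q^*\rangle.\tag{5.2}$$
*In particular, $c_n\to c^*$ a.e. If $\eta=(z,1)$ with $z>0$, then the prices (4.10) for the weights $\delta e^{-\delta t}q_n$ converge a.s. to the initial value of the shadow price in Lemma 5.1.*

*Proof.* The defining properties of $c(q^*)$ and $c(q_n)$ give
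$$\langle q^*c_n/c^*\rangle\le1,\qquad\langle q^*y_n/y^*\rangle=\langle q_nc^*/c_n\rangle\le1.\tag{5.3}$$
Set $a_n:=\langle q^*\log(c^*/c_n)\rangle$, $b_n:=\langle q^*\log(y^*/y_n)\rangle$ and $h(u):=u-1-\log u\ge0$. By (5.3),
$$a_n\ge\langle q^*h(c_n/c^*)\rangle\ge0,\qquad b_n\ge\langle q^*h(y_n/y^*)\rangle\ge0.\tag{5.4}$$
Since $q_n=c_ny_n$ and $q^*=c^*y^*$, the middle term of (5.2) equals $a_n+b_n$.

Let $(f_n,f^*)$ stand for $(c_n,c^*)$ if $\gamma<1$ and for $(y_n,y^*)$ if $\gamma>1$. In both cases $q^*=(f^*)^\theta/\langle(f^*)^\theta\rangle$. Jensen's inequality and (5.3) yield
$$\frac{\langle f_n^\theta\rangle}{\langle(f^*)^\theta\rangle}=\big\langle q^*(f_n/f^*)^\theta\big\rangle\le1.$$
Thus $q_{n+1}$ is well defined, and
$$a_{n+1}+b_{n+1}=\Big\langle q^*\log\frac{q^*}{q_{n+1}}\Big\rangle\le\theta\Big\langle q^*\log\frac{f^*}{f_n}\Big\rangle\le\theta(a_n+b_n).$$
This proves (5.2). Summing (5.4) over $n$ shows that $c_n\to c^*$ and $y_n\to y^*$ a.e.

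Finally, let $Z^{(n)}$ and $Z$ be the deflators constructed in Proposition 4.3 for $q_n$ and $q^*$. By (4.2), (4.5) and Fatou's lemma,
$$\liminf_nZ^{(n),j}_0\ge\Pi^j_0\ge Z^j_0,\qquad j=0,1.$$
On the other hand, $Z^{(n)}_0\cdot\eta=1=Z_0\cdot\eta$. As both components of $\eta$ are positive, $Z^{(n)}_0\to Z_0$. The claim follows from Theorem 4.7. $\square$

## 6. The optimal policy

We treat two cases at once. The first is the problem of Definition 2.2, for which we set $w_t:=\delta e^{-\delta t}$. The second is $k$-optimality for an arbitrary weight, for which we set $w:=k$ and $\gamma:=1$. The second case supplies the rates $c_n$ in (5.1). In both, $c$ is optimal if and only if it is supported by a deflator for the weight $wc^{1-\gamma}$. We always use the version $c=(w/Z^0)^{1/\gamma}$.

For a finite stopping time $\nu$ and an $\mathscr F_\nu$-measurable endowment $x$, consider the solution started from $x$ at $\nu$. Define
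$$C_\nu(x):=c_\nu,\qquad R_\nu(z):=\tilde S_\nu\quad\text{if }x=(z,1),\ z\ge0.$$
These quantities do not depend on the deflator. Indeed, $Z^0$ is determined by the optimal rate and right-continuity, and $Z^1_\nu$ then by $Z_\nu\cdot x=\Lambda_\nu$. Multiplying $x$ by a positive $\mathscr F_\nu$-measurable factor multiplies $C_\nu(x)$ by that factor and leaves $\tilde S_\nu$ unchanged.

We have $R_\nu(0)=\underline S_\nu$. For $z>0$, the value $R_\nu(z)$ is given by Theorems 4.7 and 5.2.

**Lemma 6.1.** *If $z,z'\ge0$ are $\mathscr F_\nu$-measurable, then $C_\nu(z,1)\le C_\nu(z',1)$ and $R_\nu(z)\le R_\nu(z')$ on $\{z<z'\}$.*

*Proof.* Let $(c,Z)$ and $(c',Z')$ be solutions for endowments $x$ and $x'$. Inequality (4.2), which is an equality for the supported rate, gives
$$(Z_\nu-Z'_\nu)\cdot(x-x')\le E\Big(\int_\nu^\infty(Z^0-Z'^0)(c-c')\,dt\,\Big|\,\mathscr F_\nu\Big)\le0.$$
The choice $x=(z,1)$, $x'=(z',1)$ proves the first claim.

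For the second, write $R=R_\nu(z)$ and $R'=R_\nu(z')$, and take $x'=\frac{z+R}{z'+R}(z',1)$ instead. Then $Z_\nu\cdot(x-x')=0$, so $Z'_\nu\cdot(x-x')\ge0$. This rearranges to $(z'-z)(R'-R)\ge0$. $\square$

Define the *selling* and *buying boundaries*
$$\underline m_\nu:=\sup\{z\in\mathbb Q_+:R_\nu(z)=\underline S_\nu\},\qquad\overline m_\nu:=\inf\{z\in\mathbb Q_+:R_\nu(z)=\overline S_\nu\},$$
where $0\in\mathbb Q_+$ and $\inf\emptyset=\infty$. They are $\mathscr F_\nu$-measurable, satisfy $0\le\underline m_\nu\le\overline m_\nu\le\infty$, and do not depend on $\eta$.

We say that $\varphi$ *buys at $\nu$* if $\varphi^\uparrow_t>\varphi^\uparrow_{\nu-}$ for all $t>\nu$. *Selling at $\nu$* is defined likewise.

**Theorem 6.2.** *For every endowment, there is exactly one admissible pair $(\varphi,c)$ such that $\varphi$ never vanishes, $d\varphi^\uparrow$ and $d\varphi^\downarrow$ are mutually singular, and the ratio $m^\varphi:=\varphi^0/\varphi^1\in[0,\infty]$ satisfies the following at every finite stopping time $\nu$:*

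(a) *$\underline m_\nu\le m^\varphi_\nu\le\overline m_\nu$;*

(b) *$m^\varphi_\nu=\overline m_\nu$ where $\varphi$ buys at $\nu$, and $m^\varphi_\nu=\underline m_\nu$ where $\varphi$ sells at $\nu$;*

(c) *$c_\nu=C_\nu(\varphi_\nu)$.*

*This pair is optimal.*

*Proof.* Let $c$ be the optimal rate and $Z$ a supporting deflator. Let $\mathscr O$ be the set of strategies $\varphi$ for which $(\varphi,c)$ is admissible.

*Step 1.* Let $\varphi\in\mathscr O$. By Lemma 4.2, $\varphi$ never vanishes, its purchases and sales are mutually singular, and $Z$ supports its continuation from $(\nu,\varphi_\nu)$. This gives (c), as well as $\tilde S_\nu=R_\nu(m^\varphi_\nu)$ on $\{\varphi^1_\nu>0\}$.

Where $\varphi$ buys at $\nu$, we have $\tilde S_\nu=\overline S_\nu$. Hence $m^\varphi_\nu\ge\overline m_\nu$, by Lemma 6.1 if $\varphi^1_\nu>0$ and trivially otherwise.

Where $\varphi$ sells at $\nu$, we have $\tilde S_\nu=\underline S_\nu$, and $m^\varphi_\nu\le\underline m_\nu$ follows in the same way if $\varphi^1_\nu>0$. If $\varphi^1_\nu=0$, take any $z\in\mathbb Q_+$. The endowment $\varphi^0_\nu(z,1)/(z+\underline S_\nu)$ is turned into $\varphi_\nu$ by a sale, and $Z$ supports $c$ for this endowment too. Hence $R_\nu(z)=\underline S_\nu$ for all $z$, and $\underline m_\nu=\infty$.

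Thus (b) holds for every $\varphi\in\mathscr O$ that satisfies (a).

*Step 2.* We obtain (a) by choosing the strategy that trades as early as possible. By Lemma 2.4 and dominated convergence, some $\varphi\in\mathscr O$ maximizes
$$F(\varphi):=E\int_0^\infty e^{-t}\,\frac{\varphi^\uparrow_t+\varphi^\downarrow_t}{1+B_{\lceil t\rceil}}\,dt.$$
Suppose that $\Omega':=\{\overline m_\nu<z<m^\varphi_\nu\}$ has positive probability for some $\nu$ and some rational $z$. On $\Omega'$, buy at $\nu$ until the ratio is $z$, and continue optimally. Since $R_\nu(z)=\overline S_\nu$, the deflator of this continuation also supports it for the endowment $\varphi_\nu$. By uniqueness, its consumption rate is $c$. We thus obtain $\psi\in\mathscr O$ that makes an additional purchase at $\nu$ on $\Omega'$. In particular, $\tilde S_\nu=\overline S_\nu$ there.

Put
$$e_t:=\inf_{\nu\le s\le t}(\psi^1_s-\varphi^1_s)^+\quad\text{on }\Omega'\cap\{t\ge\nu\},$$
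and $e_t:=0$ otherwise. Define $\chi:=\varphi+e\,(-\tilde S,1)$. Lemma 4.2(ii) gives $\psi-\varphi=(\psi^1-\varphi^1)(-\tilde S,1)$. Hence $\chi_t$ is a convex combination of $\varphi_t$ and $\psi_t$, and is nonnegative.

Both $\varphi$ and $\psi$ trade at the price $\tilde S$ and finance $c$. Integration by parts therefore shows $\int(\psi^1-\varphi^1)_-\,d\tilde S=0$. As $e\le|\psi^1-\varphi^1|$, we get $\int e_-\,d\tilde S=0$ and thus
$$d\chi^0=-\tilde S\,d\chi^1-c\,dt.$$
After $\nu$, we have $0\le-de\le d\varphi^\uparrow+d\psi^\downarrow$. By Lemma 4.2(i), the processes
$$\chi^\uparrow:=\varphi^\uparrow+e_\nu1_{[\nu,\infty)}+\int_{(\nu,\cdot]}1_{\{\tilde S=\overline S\}}\,de,\qquad\chi^\downarrow:=\varphi^\downarrow-\int_{(\nu,\cdot]}1_{\{\tilde S=\underline S\}}\,de$$
are therefore increasing. They generate $\chi^1$, and they grow only on $\{\tilde S=\overline S\}$ and $\{\tilde S=\underline S\}$, respectively. Hence $\chi\in\mathscr O$.

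But $\chi^\uparrow\ge\varphi^\uparrow+e$ and $\chi^\downarrow\ge\varphi^\downarrow$, and on $\Omega'$ we have $e>0$ in a right neighbourhood of $\nu$. Thus $F(\chi)>F(\varphi)$, a contradiction. Interchanging purchases and sales rules out $m^\varphi_\nu<\underline m_\nu$. This proves existence and optimality.

*Step 3.* Let $(\varphi,c)$ and $(\psi,c')$ now be any two pairs with the stated properties. We show $m^\varphi=m^\psi$.

Where $\nu_a:=\inf\{t:\varphi^\uparrow_t>a\}$ is finite, $\varphi$ buys at $\nu_a$. By (a) and (b), $m^\varphi_{\nu_a}\ge m^\psi_{\nu_a}$ there. Integrating over $a\ge0$ shows that $d\varphi^\uparrow$ does not charge $\{m^\varphi<m^\psi\}$. Likewise, $d\psi^\downarrow$ does not charge this set. By (c) and Lemma 6.1,
$$c/\varphi^1\le c'/\psi^1\quad\text{a.e. on }\{m^\varphi<m^\psi<\infty\}.$$

Suppose $m^\varphi_t<m^\psi_t$ on some path. Let $J=(s,t]$ or $J=[s,t]$ be the largest interval ending at $t$ on which this inequality holds. At $s$, respectively $s-$, we have $m^\varphi\ge m^\psi$.

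On $J$, the process $\varphi^1$ decreases to $\varphi^1_t>0$. So $m^\varphi$, and with it $m^\psi$, is finite at the start of $J$. As $\psi^1$ increases on $J$, both ratios remain finite, and
$$d(m^\psi-m^\varphi)\le\Big(\frac c{\varphi^1}-\frac{c'}{\psi^1}\Big)dt\le0\quad\text{on }J.$$
This contradicts $m^\varphi_t<m^\psi_t$. By symmetry, $m^\varphi=m^\psi$.

*Step 4.* A trade cannot create wealth from nothing, so $\varphi_-$ and $\psi_-$ never vanish either. By Step 3 and (c), we have $\psi=r\varphi$ and $c'=rc$ for a finite variation process $r$ with $r,r_->0$ and $r_{0-}=1$. Since $d\psi=r\,d\varphi+\varphi_-\,dr$,
$$\varphi^0_-\,d\psi^1-\varphi^1_-\,d\psi^0=r\,(\varphi^0_-\,d\varphi^1-\varphi^1_-\,d\varphi^0).$$
Insert (2.1). The consumption terms cancel, leaving
$$\overline v\,d\psi^\uparrow-\underline v\,d\psi^\downarrow=r\overline v\,d\varphi^\uparrow-r\underline v\,d\varphi^\downarrow,$$
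where $\overline v:=\varphi^0_-+\varphi^1_-\overline S$ and $\underline v:=\varphi^0_-+\varphi^1_-\underline S$ are positive. Uniqueness of the Jordan decomposition gives $d\psi^\uparrow=r\,d\varphi^\uparrow$ and $d\psi^\downarrow=r\,d\varphi^\downarrow$. Hence $d\psi=r\,d\varphi$, so $\varphi_-\,dr=0$ and $r=1$. $\square$

For logarithmic utility, the monotone structure of (4.7) has the following consequences.

**Corollary 6.3.** *Let $\gamma=1$ and $w_t=\delta e^{-\delta t}$.*

(i) *The price $R_\nu(z)$ is nonincreasing in $\delta$. Hence both boundaries $\underline m_\nu,\overline m_\nu$ are nondecreasing in $\delta$.*

(ii) *Let $\underline S',\overline S'$ be another market as in Section 2 on the same filtered space. If $\underline S'\le\lambda\underline S$ and $\overline S'\le\lambda\overline S$ for a constant $\lambda\ge1$, then $R'_\nu(z)\le\lambda R_\nu(z)$. In particular, if the logarithmic bid and ask prices change uniformly by at most $\varepsilon$, then $\log R_\nu(z)$ and $\log C_\nu(x)$ change by at most $\varepsilon$.*

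*Proof.* We may take $\nu=0$ and $z>0$.

(i) Let $\delta'>\delta$. Take $\varphi$ and $Z$ from the solution for $\delta$. In Lemma 4.6, however, let $d\hat m=-\delta'(\hat m+\tilde S)\,dt$ until absorption, and put $\hat Y_t:=e^{-\delta't}\tilde S_t/(\hat m_t+\tilde S_t)$. This only lowers $\hat m$, so $\pi\le p$ still holds up to $\sigma^*$.

By (4.4), $Z^0(\hat m+\tilde S)=e^{-\delta't}\mathscr E(L^p)$ until absorption, and $\mathscr E(L^\pi)=1$. So $\hat Y$ is again given by (4.9) with $j=1$, and is a supermartingale up to $\sigma^*$. Step 1 of the proof of Theorem 4.7 now shows that it dominates the iterates (4.7) for $\delta'$. Formula (4.10) gives the claim.

(ii) By induction, the iterates $Y^{(n)}$ increase with both prices. They are unchanged if $z$ and both prices are multiplied by the same constant. Hence Theorem 4.7 and Lemma 6.1 give
$$R'_0(z)\le\lambda R_0(z/\lambda)\le\lambda R_0(z).$$
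The statement on consumption follows from Lemma 4.2(ii). $\square$

**Remark 6.4.** The rate in Theorem 5.2 concerns the outer iteration (5.1). For the inner iteration (4.7), we have proved monotone convergence but no rate. Borrowing and short sales are covered only in the situation of Theorem 4.8. Finally, Lemma 4.6 uses the fact that the fractions of wealth are totally ordered, so the method is confined to a single stock.
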